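# A closedness condition characterizing semialgebraic DC functions on compact convex sets, and its application to DC programs with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a continuous semialgebraic function on a compact convex semialgebraic subset of $\mathbb R^n$ is a difference of two continuous convex functions. The function may have unbounded slope at the boundary. The answer is a first-order closedness condition, called (CR): some field of generalized gradients obeys the chain rule along curves in faces, and its values on symmetric chords form a compact set. The convex parts that we obtain need not be semialgebraic.

We apply this to semialgebraic DC programs with finite convex components, a compact set constraint and a cone-convex constraint. On a compact convex semialgebraic set of feasible right-hand sides, the optimal value is DC whenever the values of the linearly perturbed convex programs are continuous. This holds on every polytope of feasible right-hand sides, without any constraint qualification.

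**Keywords:** DC functions, DC programs, closedness conditions, semialgebraic functions, optimal value functions, semi-definite constraints.

**AMS:** 90C26, 90C31, 26B25, 14P10.

## 1 Introduction

Consider the family of DC programs with convex constraints

$$(\mathrm P_b)\qquad \operatorname{val}(b):=\inf\{f(x)-g(x)\mid x\in C,\ h(x)\in b-S\}.$$

We assume that $C\subset\mathbb R^m$ is compact and convex, $f,g:\mathbb R^m\to\mathbb R$ are convex, $S\subset\mathbb R^n$ is a closed convex cone, and $h:\mathbb R^m\to\mathbb R^n$ is $S$-convex. All these data are semialgebraic.

Dinh, Nghia and Vallet [7] studied such programs in locally convex spaces. Under a closedness condition (CC) they proved a Toland–Fenchel–Lagrange duality theorem, which here reads

$$\operatorname{val}(b)=\inf_{c}\max_{\lambda\in S^+}\{g^*(c)-(f+\lambda h+\delta_C)^*(c)-\langle\lambda,b\rangle\}.$$

Their aim was to reach problems without Slater points. In our family, these correspond to boundary points of the set of feasible $b$, where $\operatorname{val}$ can have infinite slope.

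The formula presents $\operatorname{val}$ as an infimum of convex functions. To use DC duality again, with $\operatorname{val}$ as the objective of an outer problem, one needs a difference of convex functions, up to the boundary. This raises two questions. Which semialgebraic functions are DC on a closed convex set? Is $\operatorname{val}$ one of them?

Let $D\subset\mathbb R^n$ be compact, convex and semialgebraic. Write $DC(D)$ for the differences of two continuous convex functions on $D$, and put

$$M_a:=\{\xi\mid a+\xi\in D,\ a-\xi\in D\}\qquad(a\in D).$$

We say that $\varphi:D\to\mathbb R$ satisfies the **closedness condition (CR)** if there are nonempty sets $\Lambda(a)$ of linear forms, $a\in D$, with the following properties.

**(CR1)** The set $\mathcal T_\Lambda:=\{(a,\xi,p(\xi))\mid a\in D,\ \xi\in M_a,\ p\in\Lambda(a)\}$ is compact.

**(CR2)** If a $C^1$ curve $\gamma$ lies in the relative interior of a face of $D$ (possibly $D$ itself), then for almost every $s$ the derivative $(\varphi\circ\gamma)'(s)$ exists and equals $p(\gamma'(s))$ for all $p\in\Lambda(\gamma(s))$.

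Our main result, Theorem 5.1, states that *a continuous semialgebraic function on $D$ belongs to $DC(D)$ if and only if it satisfies* (CR). Thus, for these functions, a second-order property is decided by first derivatives. Semialgebraicity cannot be dropped, since every $C^1$ function satisfies (CR). Bounds on the size of the derivative do not replace the chain rule on the boundary, as Example 5.1 shows.

Theorem 6.1 answers the second question. If $D$ consists of feasible right-hand sides, then $\operatorname{val}\in DC(D)$ for all $g$ as above if and only if $\operatorname{val}$ is continuous on $D$ for all linear $g$. Neither Slater's condition nor (CC) is needed. We do not treat discontinuous value functions.

The calculus of DC functions that we use is due to Hartman [9] and to Veselý and Zajíček [18]. See Bačák and Borwein [2] for the problem of recognizing DC functions. Difference-convexity has been proved for some optimal value functions, notably in quadratic programming, by Nouiehed, Pang and Razaviyayn [14], and for some distance functions by Pokorný and Zajíček [16]. Those results concern locally Lipschitz functions.

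Condition (CR) is modelled on the conservative fields of Bolte and Pauwels [5]. For locally Lipschitz semialgebraic functions on open sets, such fields exist by the projection formula of [4]; see also [6]. Here we use a version up to the boundary, and we show that it forces a DC decomposition.

Section 2 collects known tools. Section 3 gives a uniform decomposition for Lipschitz families; we include a proof because we know no published reference. Section 4 treats functions that are small near the boundary. The characterization is proved in Section 5 and applied to $(\mathrm P_b)$ in Section 6. Section 7 deals with semi-definite constraints.

## 2 Preliminaries

We abbreviate "semialgebraic" to s.a. From [3] we use the Tarski–Seidenberg principle, s.a. choice, cell decomposition, Nash tubular neighbourhoods, the Łojasiewicz inequality, Hardt triviality and the generic validity of Whitney's condition (a). The notation $u\lesssim u'$ means $|u|\le \mathrm{const}\cdot u'$. An inequality between differentials or quadratic forms is meant on every vector.

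Passing to the affine hull, we assume that $D$ has interior points. Let $F_a$ be the face containing $a$ in its relative interior. Its direction space is $L_a=\operatorname{span}M_a$. Let $\|\cdot\|_a$ be the gauge of $M_a$ on $L_a$.

For $0<s\le1$, let $D_s$ be the closed $s$-neighbourhood of $D$, and let $\|\cdot\|_{a,s}$ be the gauge of $\{\xi\mid a\pm\xi\in D_s\}$. This norm is continuous in $(a,s)$, increases as $s$ decreases, and is at most $|\cdot|/s$.

A function on a subset of $D$ is **piecewise DC** if there are finitely many members of $DC(D)$ such that at each point it agrees with one of them.

**Lemma 2.1** [9], [18, Lemma 4.8].

*(i) Let $\Psi(a,z)$ be continuous and convex on the product of $D$ and a box, and $L$-Lipschitz in $z$. Let $z(a)$ take values in the box, with $z_i=G_i-H_i$ and $G_i,H_i$ convex. Then $\Psi(a,z(a))+L\sum_i(G_i+H_i)$ is convex. The same holds on whole spaces.*

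*(ii) A continuous piecewise DC function on $D$ belongs to $DC(D)$.*

Part (i) follows by writing $\Psi$ as a supremum of affine functions. In (ii), the convex parts in [18] are built from the given ones by sums and maxima, so they are continuous on $D$.

Kurdyka and Parusiński [10, Theorem 1.2] proved that a s.a. family of sets splits into finitely many s.a. families with the following property. Any two points of a member are joined within it by an arc of length at most a dimensional constant times their distance. We need two consequences.

**Lemma 2.2.** *(i) Let $v:U\to\mathbb R$ and $J:U\to\mathbb R^k$ be $C^1$ and s.a. on an open set $U\subset\mathbb R^n$. Suppose that the first $n$ components of $J$ form an invertible affine map and that $|dv|\le|dJ|$. Then $U$ is a finite union of s.a. sets on each of which $v=\Psi\circ J$, with $\Psi$ s.a. and Lipschitz on $\mathbb R^k$.*

*(ii) A nowhere dense s.a. subset of $\mathbb R^n$ lies in finitely many graphs of Lipschitz s.a. functions defined on coordinate hyperplanes.*

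*In s.a. families, the functions form s.a. families, and their number and Lipschitz constants are bounded.*

**Proof.** For (i), split $J(U)$ as above and extend by McShane's formula. For (ii), divide the $(n-1)$-dimensional part according to the largest coordinate of its normal. This gives graphs with bounded gradient, to which (i) applies. The remainder projects to a nowhere dense subset of $\mathbb R^{n-1}$, and we use induction. □

**Lemma 2.3** [4, 6]. *Let $V$ be locally Lipschitz and s.a. on an open set containing a Nash manifold $W$. Outside a s.a. subset of $W$ of smaller dimension, every Clarke subgradient of $V$ restricts to $d(V|_W)$ on the tangent space of $W$. Consequently, Clarke subgradients obey the chain rule almost everywhere along $C^1$ curves.*

**Lemma 2.4** [13, Chapter 2]. *Let $B_s$ be the universal self-concordant barrier of $D_s$, and let $Q_{a,s}=\nabla^2B_s(a)$. Uniformly in $a\in D$ and $0<s\le1$:*

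*(i) $\|\xi\|_{a,s}^2\le Q_{a,s}(\xi)\lesssim\|\xi\|_{a,s}^2$;*

*(ii) if $Q_{a,s}(a'-a)\le\frac14$, then $\frac14Q_{a,s}\le Q_{a',s}\le4Q_{a,s}$;*

*(iii) $|B_s(a)|\lesssim1+\log(1/s)$.*

Part (iii) holds because $B_s(a)$ is a constant multiple of the logarithm of the volume of the polar of $D_s-a$.

## 3 A uniform decomposition of Lipschitz functions

**Proposition 3.1.** *Every s.a. family $(\varphi_t)$ of $1$-Lipschitz functions on $\mathbb R^n$ is a difference of two s.a. families of convex functions with a common Lipschitz constant.*

In this section all objects may depend semialgebraically on $t$. Constants and numbers of pieces do not depend on $t$. A set is *negligible* if it is s.a. and nowhere dense for every $t$, and "a.e." means outside such a set.

Let $\mathcal C_n$ denote the Lipschitz convex s.a. functions on $\mathbb R^n$, and let $\mathcal D_n=\mathcal C_n-\mathcal C_n$. By Lemma 2.1(i), the classes $\mathcal D_n$ are closed under composition, maxima and minima. A field $q$ of quadratic forms is *controlled* on a set if $|q|\le\nabla^2G$ a.e. there, for some $G\in\mathcal C_n$. We use three observations.

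**(a)** *If $u,W\in\mathcal D_n$, then $W\,d(u/W)^2$ is controlled on $\{W>0,\ |u|\le W\}$.* Indeed, add the convex parts of $u$ and $W$ to $\sqrt{u^2+W^2}$. The result is convex, with Hessian at least $(W\,du-u\,dW)^2/(u^2+W^2)^{3/2}$.

**(b)** *If $e$ is bounded and s.a., then $|\nabla e|\lesssim1/\operatorname{dist}(\cdot,\Sigma)$ off some closed negligible set $\Sigma$.* Choose $\Sigma$ so that, off $\Sigma$, $e$ is $C^2$ and each $\partial_i^2e$ has locally constant sign. Then $e$ is convex or concave on coordinate segments missing $\Sigma$, which gives the bound. This estimate goes back to Gromov; see [11].

**(c)** *If $\psi>0$ is $C^1$ with $|\nabla\psi|>1$ on an open ball $B(a,\rho)$, then $\psi(a)\ge\rho$.* Otherwise $\psi+\kappa|\cdot-a|$ would have a local minimum in the ball for some $\kappa<1$.

Write $a=(x,y)$, where $y$ is the $i$-th coordinate. A *band* is a set $\{x\in U,\ \alpha(x)<y<\beta(x)\}$, where $U$ is open, $\alpha$ and $\beta$ are Lipschitz on $\mathbb R^{n-1}$, $\alpha<\beta$ on $U$, and all data are s.a.

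**Lemma 3.2.** *Let $n\ge2$, and let $e_1,\dots,e_n$ be bounded s.a. maps on $\mathbb R^{n-1}\times\mathbb R\times\mathbb R$. Almost every point of $\mathbb R^n$ lies in one of finitely many bands such that, $i$ being the direction of the band,*

$$(\beta-\alpha)\,\big|\nabla[e_i(x,\alpha(x),\beta(x))]\big|\lesssim1\quad\text{on }U.\tag{1}$$

**Proof.** Otherwise there is an ultrafilter $\mathcal U$ of s.a. sets of pairs $(t,a)$ containing no negligible set and no band satisfying (1).

Apply (b) to the maps $(a,W)\mapsto e_i(x,y-W,y+W)$, obtaining one set $Z\subset\mathbb R^{n+1}$. Choose a nonempty closed negligible $\Sigma\subset\mathbb R^n$ with the following property. Over each component of its complement, $Z\cap\{W>0\}$ consists of at most $k$ graphs of $C^1$ functions $\psi$, each satisfying either $|\nabla\psi|\le1$ throughout or $|\nabla\psi|>1$ throughout. Let $\rho=\operatorname{dist}(\cdot,\Sigma)$.

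*Case 1: some Lipschitz graph $y=\theta(x)$ satisfies $\{|y-\theta|\le\varepsilon\rho\}\in\mathcal U$ for every $\varepsilon>0$.* Put $a'=(x,\theta(x))$ and

$$W_j(x)=\frac{j\rho(a')}{4k+4},\qquad1\le j\le k+1.$$

By (c), only graphs with $|\nabla\psi|\le1$ meet $B(a',\rho(a')/2)\times(0,\rho(a')/2)$. Hence, whenever $\rho(a')>0$, some $j$ satisfies $\operatorname{dist}((a',W_j),Z)>W_1/5$.

Over the set of $x$ where this holds, less a negligible set, the band with ends $\theta\pm W_j$ satisfies (1). These bands cover a.e. point of $\{|y-\theta|<W_1\}$, which belongs to $\mathcal U$. This is a contradiction.

*Case 2: there is no such graph.* By Lemma 2.2(ii), for each negligible $\Sigma'$ we have $\rho\lesssim\operatorname{dist}(\cdot,\Sigma')$ on a member of $\mathcal U$. The same lemma gives a Lipschitz graph with $|y-\theta|\lesssim\rho$ on a member. By symmetry assume $z:=y-\theta>0$ there. Thus

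$$z\lesssim\operatorname{dist}(\cdot,\Sigma')\quad\text{on a member of }\mathcal U,\text{ for each negligible }\Sigma'.\tag{2}$$

Let $e(x,y)=e_i(x,\theta(x),y)$. By (b) and (2), $\mathcal U$ contains an open cell

$$P=\{x\in U,\ \beta_0(x)<y<\beta_1(x)\},\qquad U\ne\mathbb R^{n-1},$$

on which $z>0$, $e$ is $C^1$ and $z|\nabla e|\lesssim1$. By (2) again, there is $\varepsilon>0$ such that $B(a,\varepsilon z)\subset P$ on a member of $\mathcal U$.

Put $\psi=\beta_1-\theta$ on $U$ (possibly $+\infty$) and $\psi=0$ elsewhere. Let

$$\psi_L(x)=\inf_{x'}\{\psi(x')+L|x-x'|\}.$$

On that member, $\psi(x')\ge(1+\varepsilon/4)z$ whenever $|x'-x|\le\varepsilon'z$, for a suitable $\varepsilon'>0$. So $\psi_L(x)\ge(1+\varepsilon/4)z$ for large $L$.

The Lipschitz function $\beta=\theta+\psi_L/(1+\varepsilon/8)$ then satisfies $y<\beta<\beta_1$ on that member. Over the points $x$ with $(x,\beta(x))\in P$, less a negligible set, the band with ends $\theta,\beta$ satisfies (1). It belongs to $\mathcal U$, a contradiction. □

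**Proof of Proposition 3.1.** We use induction on $n$, the case $n=0$ being trivial.

The Lasry–Lions regularizations [12, 1] of $\varphi_t$ form a s.a. family of $1$-Lipschitz $C^{1,1}$ functions converging to $\varphi_t$. Suppose they are decomposed, with the subtracted part normalized to vanish at $0$. The parts then have s.a. pointwise limits, by the monotonicity theorem. So we may assume that each $\varphi_t$ has a bounded Hessian, with a bound depending on $t$.

*Step 1: there is $G\in\mathcal C_n$ such that at a.e. point either $\nabla^2(G+\varphi)\ge0$ or $\nabla^2(G-\varphi)\ge0$.*

For $n=1$ take $G=0$. Let $n\ge2$. Fix a direction $y$ and a sign, and put $F=\pm\varphi$. Let $\Omega$ be the set of points near which $F$ is $C^2$ and at which $F_{yy}\ge0$.

Given $(x,\alpha,\beta)$ with $W=\beta-\alpha>0$, let

$$I=\{\tau\in[0,1]\mid(x,\alpha+\tau W)\in\Omega\}.$$

At the corresponding points put $\mu=(F_{yy}+1/W)^{-1}\in(0,W]$. Let $\Gamma(\tau)$ be the vector listing:

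- the entries of $\nabla_x^2F$;
- the numbers $1,\tau,\tau^2$;
- all products $\mu uu'$, where $u,u'$ are entries of $(\nabla_xF_y,1,\tau)$.

The set $\Gamma(I)$ is bounded. Choose in it a basis of its span whose determinant is at least half the supremum. By Cramer's rule we obtain s.a. nodes $\tau_j(x,\alpha,\beta)\in I$, bounded in number, such that

$$\Gamma(\tau)=\sum_jc_j\Gamma(\tau_j),\qquad|c_j|\le2,\qquad\text{for each }\tau\in I.\tag{3}$$

Put $p_j=F_y(x,\alpha+\tau_jW)$. Let $e_i$ list all the $\tau_j$ and $p_j$, for both signs, with value $0$ where they are undefined.

Now consider a band given by Lemma 3.2. By induction, $\alpha,W\in\mathcal D_{n-1}$. For $\xi\in\mathbb R^{n-1}$ put $\omega_\tau=d\alpha(\xi)+\tau\,dW(\xi)$ and

$$q_\tau(\xi,\eta)=\nabla^2F(x,\alpha+\tau W)(\xi,\eta)+\frac{(\eta-\omega_\tau)^2}{W}.$$

The last term is $W\,d((y-\alpha)/W)^2$, which is controlled on the band by (a). The minimum of $q_\tau$ over $\eta$ is

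$$m_\tau(\xi)=F_{\xi\xi}+\omega_\tau^2/W-\mu\,(F_{\xi y}-\omega_\tau/W)^2.$$

This is a linear combination of the entries of $\Gamma(\tau)$, with coefficients independent of $\tau$. By (3), $|m_\tau|\le2\sum_j|m_{\tau_j}|$.

Let $y_j(x)=\alpha+\tau_jW$ and $b_j(x)=F(x,y_j(x))$. At $\eta=dy_j(\xi)$ we have

$$q_{\tau_j}=\nabla^2b_j-p_j\nabla^2y_j+W\,d\tau_j^2,\qquad\tfrac12\partial_\eta q_{\tau_j}=dp_j+d\tau_j.$$

Completing the square gives, for a.e. $x$ with $I\ne\emptyset$,

$$m_{\tau_j}=\nabla^2b_j-p_j\nabla^2y_j+W\,d\tau_j^2-\mu\,(dp_j+d\tau_j)^2.$$

By (1), the functions $y_j$, $b_j$, $W\tau_j$ and $Wp_j$ have bounded gradients. By Lemma 2.2(i) and induction, they agree piecewise with members of $\mathcal D_{n-1}$. Since $|p_j|\le1$ and $\mu\le W$, observation (a) shows that $m_{\tau_j}$ is controlled.

Hence $\nabla^2F$ is bounded below by a controlled form on the part of the band lying in $\Omega$. Summing the controls over all bands and both signs proves Step 1.

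*Step 2: conclusion.* Choose Lipschitz graphs $\Gamma_k$ such that, on each component of the complement of their union, one of $G\pm\varphi$ is locally convex. Let $\pi_k$ be the coordinate projection onto $\Gamma_k$, and put $\delta_k(a)=|a-\pi_k(a)|$. By induction, $\delta_k$ and $\varphi\circ\pi_k$ belong to $\mathcal D_n$. So does

$$\tilde\varphi=\min_k(\varphi\circ\pi_k+\delta_k),\qquad\text{and}\qquad0\le\tilde\varphi-\varphi\le2\min_k\delta_k.$$

On each component put $u=\pm(\varphi-\tilde\varphi)$, with the sign for which $G\pm\varphi$ is locally convex. Put $u=0$ on the graphs. Then $u$ is Lipschitz and s.a.

Choose $H\in\mathcal C_n$ such that $H-G\pm\tilde\varphi$ and all $H-2\delta_k$ are convex. Off the graphs, $u+H$ is locally convex. At a point of $\Gamma_k$, the convex function $H-2\delta_k$ touches $u+H$ from below. Thus the continuous function $u+H$ has a local affine support at every point, and is convex.

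It follows that $u\in\mathcal D_n$, and so $\varphi=\tilde\varphi-|u|\in\mathcal D_n$. □

By Lemma 2.1(i), *a Lipschitz s.a. function of piecewise DC functions is piecewise DC.*

## 4 Localization near the boundary

The next lemma allows large derivatives in directions in which the chords of $D$ are short.

**Lemma 4.1.** *Let $v$ and $z=(z_1,\dots,z_l)$ be $C^1$ and s.a. on an open set $U$, with each $z_i$ piecewise DC on $U\cap D$. Let $0\le w_0\in DC(D)$, $w=w_0^2$ and $N\ge1$. Suppose that at every $a\in U\cap D$,*

$$0<w\le1,\qquad|v|+|z|\le w,\qquad|dv|\le|dz|+w\,\|\cdot\|_{a,w^N}.$$

*Then $v$ is piecewise DC on $U\cap D$.*

**Proof.** For $k\ge0$ put $\lambda_k=4^{-k}$ and $s_k=(\lambda_k/4)^N$. Cover $D$ by ellipsoids

$$E_{kj}=\{a\mid Q_{kj}(a-a_{kj})<1/64\},\qquad Q_{kj}=Q_{a_{kj},s_k},\quad a_{kj}\in D.$$

By Lemma 2.4(ii), a maximal packing and a volume comparison give a finite cover for each $k$ with the following property. The closed doubled ellipsoids fall into a number of disjoint subfamilies that is bounded independently of $k$. Call these subfamilies colours.

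On $E_{kj}$ use the coordinates

$$X=Q_{kj}^{1/2}(a-a_{kj}),\qquad Z=z/\lambda_k.$$

Consider the open set of $a\in U\cap E_{kj}$ at which $|v|+|z|<2\lambda_k$ and $|dv|<3\lambda_k(|dX|+|dZ|)$ on nonzero vectors. By Lemma 2.4, it contains all points of $U\cap D\cap E_{kj}$ with $2^{-k-1}<w_0\le2^{-k}$.

These sets belong to one s.a. family, whose parameters are a number, a centre and a positive definite form. By Lemma 2.2(i) and Proposition 3.1, each splits into a bounded number of pieces, indexed by $i$, on which

$$v=\lambda_k\,(\Psi^+_{kji}-\Psi^-_{kji})(X,Z).$$

The functions $\Psi^\pm_{kji}$ are convex. Their Lipschitz constants and their values at $0$ can be taken uniformly bounded.

Introduce a real variable $\omega$. Fix a smooth $\chi(X,Z,\Omega)\ge0$ which equals $1$ on $\{|X|\le\frac18,\ |Z|\le2,\ \frac12\le\Omega\le1\}$ and is supported in $\{|X|\le\frac14,\ |Z|\le3,\ \frac13\le\Omega\le\frac32\}$. Fix the index $i$, a colour, and the class of $k$ modulo $3$. Regarding $a,z,\omega$ as independent variables, put

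$$\Phi^\pm(a,z,\omega)=\sum_{k,j}\lambda_k\,\chi(X,Z,2^k\omega)\,\Psi^\pm_{kji}(X,Z).$$

The terms have disjoint supports and are $O(\omega^2)$. Hence $\Phi^\pm$ are continuous, and they are Lipschitz in $(z,\omega)$ uniformly in $a\in D$.

The products $\chi\Psi^\pm_{kji}$ are uniformly semiconvex in $(X,Z,\Omega)$. So the distributional Hessian of each term is bounded below by a fixed negative multiple of

$$\lambda_kQ_{kj}(da)+|dz|^2/\lambda_k+d\omega^2.\tag{4}$$

Consider the convex function

$$H(a,z,\omega)=\sum_k\lambda_kB_{s_k}(a)+R+3\omega^2,\qquad R=\sqrt{|z|^2+\omega^4}.$$

The series converges uniformly on $D$ by Lemma 2.4(iii). Direct differentiation gives

$$\nabla^2R\ge\frac{\omega^4}{2R^3}|dz|^2-4\,d\omega^2\qquad(\omega>0).$$

On the support of a term we have $|z|\le3\lambda_k$, and $\omega^2$ is comparable to $\lambda_k$. There $\nabla^2H$ dominates a fixed positive multiple of (4).

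Thus, for a large constant $c$, the functions $cH+\Phi^\pm$ are convex for $\omega>0$, and by continuity for $\omega\ge0$. They and $H$ are Lipschitz in $(z,\omega)$ on bounded boxes. By Lemma 2.1(i), the functions $\Phi^\pm(a,z(a),w_0(a))$ are piecewise DC on $U\cap D$.

At each point of $U\cap D$, $v$ equals $(\Phi^+-\Phi^-)(a,z(a),w_0(a))$ for one of the finitely many choices of index, colour and class. □

The functions $w_0$ will come from the following construction. For a nonempty closed s.a. set $Y\subset D$, put

$$\Delta(a,s)=\min_{a'\in Y}\|a-a'\|_{a',s}.$$

**Lemma 4.2.** *For every $0<\gamma<1$ there is $w_0\in DC(D)$, $w_0\ge0$, such that for $a\in D$ and $0<s\le1$,*

$$s^\gamma\min\{1,\Delta(a,s)\}^2\lesssim w_0(a)\lesssim\operatorname{dist}(a,Y)^\gamma.$$

**Proof.** Put

$$\chi_s(a)=\min\Big\{\tfrac1{16},\ \min_{a'\in Y}Q_{a',s}(a-a')\Big\}.$$

Near a given $a$, only points $a'$ with $Q_{a',s}(a-a')\le\frac14$ contribute. By Lemma 2.4(ii), $\chi_s-16B_s$ is locally concave, hence concave on $D$.

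By Lemma 2.4(iii), $w_0=\sum_{k\ge0}2^{-k\gamma}\chi_{2^{-k}}$ belongs to $DC(D)$. The two bounds follow from

$$\min\{\tfrac1{16},\Delta(a,s)^2\}\le\chi_s(a)\lesssim\min\{1,\operatorname{dist}(a,Y)^2/s^2\}$$

and the monotonicity of $\Delta$ in $s$. □

## 5 Characterization of DC functions by the condition (CR)

**Theorem 5.1.** *Let $D\subset\mathbb R^n$ be compact, convex and semialgebraic, and let $\varphi:D\to\mathbb R$ be continuous and semialgebraic. The following statements are equivalent:*

*(i) $\varphi$ is a difference of two continuous convex functions on $D$;*

*(ii) $\varphi$ satisfies* (CR).

**Proof of [(i) ⟹ (ii)].** For a continuous convex $G$, let $\Lambda_G(a)$ be the set of subgradients at $a$ of $G|_{F_a}$. It is nonempty. By the Hahn–Banach theorem,

$$\mathcal T_{\Lambda_G}=\{(a,\xi,\nu)\mid\xi\in M_a,\ G(a+\tau\xi)\ge G(a)+\tau\nu\ \text{ for }|\tau|\le1\}.\tag{5}$$

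This set is compact.

Along a $C^1$ curve in the relative interior of a face, $G$ is locally Lipschitz. At each point of differentiability, the subgradient inequality gives (CR2). For $\varphi=G_1-G_2$, take $\Lambda=\Lambda_{G_1}-\Lambda_{G_2}$. □

For the converse, fix $\Lambda$ as in (CR) and write $\mathcal T=\mathcal T_\Lambda$. We do not assume that $\Lambda$ is s.a.

**Lemma 5.2.** *Let $X\subset D$ be a Nash manifold on which $\varphi$ is Nash. Let $V$ be a nonvanishing Nash vector field on $X$ with $V(a)\in M_a$. Then each integral curve of $V$ lies in the relative interior of a face. Moreover, for Lebesgue almost every $a\in X$,*

$$p(V(a))=d(\varphi|_X)(V(a))\qquad\text{for all }p\in\Lambda(a).$$

**Proof.** Let $\gamma$ be an integral curve. Every affine function $\ell\ge0$ on $D$ satisfies $|(\ell\circ\gamma)'|\le\ell\circ\gamma$. Thus $\ell(\gamma(s'))\le2\ell(\gamma(s))$ for $|s-s'|\le\log2$. This means that $\gamma(s')-\gamma(s)\in M_{\gamma(s)}$. By symmetry, the two points have the same face.

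The set where the asserted identity fails is $\sigma$-compact by (CR1). It meets each integral curve in a null set by (CR2). Fubini's theorem completes the proof. □

We shall argue along an ultrafilter $\mathcal U$ of s.a. subsets of $D$. Its dimension $d$ is the least dimension of a member. The germs of s.a. functions along $\mathcal U$ form a real closed field $\mathbb K$ of transcendence degree $d$ over $\mathbb R$. Let $x\in\mathbb K^n$ be the germ of the identity.

A first-order statement about finitely many germs holds in $\mathbb K$ exactly when it holds pointwise on a member $X$ of $\mathcal U$. We may take $X$ to be a Nash manifold of dimension $d$ on which these germs are Nash, and we shrink $X$ without further notice. Its tangent space at $x$ is denoted by $T$, and $d\varphi$ means $d(\varphi|_X)$.

**Proposition 5.3.** *Let $\mathcal E\subset\mathcal T$ be s.a. There are $X\in\mathcal U$, an open s.a. set $U\supset X$, a constant $c$, and Nash functions $u$ and $z=(z_1,\dots,z_l)$ on $U$, all piecewise DC on $U\cap D$, such that $u=\varphi$ and $z=0$ on $X$, and*

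$$|\nu-du(a)\xi|\le c\,|dz(a)\xi|\qquad\text{whenever }(a,\xi,\nu)\in\mathcal E,\ a\in X.\tag{6}$$

**Proof.** We use induction on $d$, for all $\mathcal E$ simultaneously. We may add the triples $(a,0,0)$ to $\mathcal E$.

If $d=0$, then $X=\{a_0\}$. Take $u=\varphi(a_0)$ and $z(a)=a-a_0$. Inequality (6) holds because the forms in $\Lambda(a_0)$ are uniformly bounded on $M_{a_0}$. Now let $d\ge1$.

*Step 1: the finest scale.* Positive infinitesimals, each smaller than every power of the preceding one, are algebraically independent. Since $d$ is finite and $D$ is compact, there is a positive infinitesimal $r\in\mathbb K$ such that every positive element of $\mathbb K$ exceeds some power of $r$.

Call $e\in\mathbb K$ *small* if $|e|\le r^\eta$ for some real $\eta>0$, and *moderate* if $|e|\le r^{-\eta}$ for every real $\eta>0$. A moderate element times a small one is small.

The Łojasiewicz inequality gives $\operatorname{dist}(\cdot,\overline X\setminus X)^N\lesssim r$ on $X$ for some $N$. So $x$ is at small distance from a closed s.a. subset of $D$ of dimension less than $d$. Choose such a set $Y$ of least dimension, and define $\Delta$ as in Lemma 4.2. There are two cases.

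**Case I:** $\Delta(x,s)$ is small for every $s\in\mathbb K$ with $0<s\le1$. By s.a. choice, $\Delta_0=\sup_s\Delta(x,s)$ is then finite and small. Letting $s\downarrow0$ and using compactness of $Y$, we find $y\in Y(\mathbb K)$ with $x-y\in\Delta_0M_y$. In particular,

$$L_x=L_y,\qquad\|\cdot\|_x\le2\|\cdot\|_y.\tag{7}$$

**Case II:** $\Delta(x,s)$ is not small for some $s$. Let $y$ be a nearest point to $x$ in $Y(\mathbb K)$.

In both cases $|x-y|$ is small. Let $\mathcal V$ be the image of $\mathcal U$ under $y$, and let $\mathbb K_0\subset\mathbb K$ be its field of germs. By minimality, $\mathcal V$ has dimension $\dim Y$.

No nonzero element of $\mathbb K_0$ is small. Otherwise the Łojasiewicz argument above would put $y$, and hence $x$, at small distance from a set of dimension less than $\dim Y$. So all elements of $\mathbb K_0$ are moderate.

We shall use the following principle.

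**(∗)** *Let $\Theta(a,a')$ be s.a. Suppose that $\Theta(a,a')\to0$ as $a\to a'$, $a\in X$, for every $a'$ in a member of $\mathcal V$. Then $\Theta(x,y)$ is small.*

Indeed, the moduli of convergence form a s.a. family. So there are a fixed $\eta>0$ and a positive s.a. function $s_0$ such that $|\Theta(a,a')|\le|a-a'|^\eta$ when $0<|a-a'|<s_0(a')$. Since $1/s_0(y)$ is moderate, $|x-y|<s_0(y)$.

*Step 2: adding tangent directions.* Shrink $X$ so that $T_aX\cap L_a$ has a Nash frame contained in $M_a$. Let $\mathcal E'$ be the s.a. set of triples

$$(a,\ \tau\xi+\zeta,\ \tau\nu+d\varphi(a)\zeta),$$

where $(a,\xi,\nu)\in\mathcal E$, $a\in X$, $\tau\in\mathbb R$, $\zeta\in T_aX\cap L_a$ and $\tau\xi+\zeta\in M_a$.

By Lemma 5.2, the part of $\mathcal E'$ over a dense subset of $X$ lies in $\mathcal T$. By Hardt triviality, we may shrink $X$ so that the projection $\mathcal E'\to X$ is open. That part is then dense in $\mathcal E'$. By (CR1), the closure of $\mathcal E'$ lies in $\mathcal T$.

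Apply the induction hypothesis to this closure and to $\mathcal V$. We obtain a Nash manifold $Y'\in\mathcal V$ and functions $\bar u,\bar z$. Rescale $\bar z$ so that the constant in (6) is $1$. Their domain contains $x$, since $|x-y|$ is small and $\mathbb K_0$ has no nonzero small element.

Put $\psi=\varphi-\bar u$. By (∗), the elements $\psi(x)$, $\bar z(x)$ and

$$\sup\{(|\nu-d\bar u(x)\xi|-|d\bar z(x)\xi|)_+\mid(x,\xi,\nu)\in\mathcal E'\}$$

are small. Choose a rational $\eta>0$ such that all three have norm at most $r^{2\eta}$.

*Step 3: finitely many linear forms.* Let $\mathcal B$ be the set of linear forms $\ell$ on $L_x$ such that

$$\ell=d\psi\ \text{ on }T\cap L_x,\qquad|\ell|\le|d\bar z|+r^{2\eta}\|\cdot\|_x\ \text{ on }L_x.\tag{8}$$

For $(x,\xi,\nu)\in\mathcal E$, the formula

$$\tau\xi+\zeta\mapsto\tau\nu+d\varphi(\zeta)-d\bar u(\tau\xi+\zeta)$$

defines a linear form on $\mathbb K\xi+(T\cap L_x)$. It is well defined because $(a,0,\nu)\in\mathcal T$ implies $\nu=0$. By Step 2 and homogeneity, it satisfies the bound in (8). By the Hahn–Banach theorem, it extends to some $\ell\in\mathcal B$. Thus

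$$\nu-d\bar u(\xi)=\ell(\xi).\tag{9}$$

The set $\mathcal B$ is nonempty, closed and bounded. Choose the vertices $\ell_0,\dots,\ell_l$ of a simplex of maximal volume in $\mathcal B$, within its affine hull. For every $\ell\in\mathcal B$, the form $\ell-\ell_0$ is a combination of the $\ell_j-\ell_0$ with coefficients of modulus at most $1$.

Each $\ell_j$ extends to $L_x+T$ by the value $d\psi$ on $T$. Extend it further to $\mathbb K^n$; in Case I this extension will be specified below. With $\pi$ a Nash retraction onto $X$, put

$$v_j(a)=\psi(\pi a)+\ell_j(\pi a)(a-\pi a).$$

Then $v_j=\psi$ and $dv_j=\ell_j$ along $X$. By (9), the functions

$$u=\bar u+v_0,\qquad z_j=v_j-v_0$$

satisfy (6). It remains to show that each $v=v_j$ is piecewise DC on a neighbourhood of $X$ in $D$. Write $\ell=\ell_j$.

*Step 4: Case I.* Let $T_0=T_yY'$. Choose $\xi_0^1,\dots,\xi_0^k\in T_0$, with entries in $\mathbb K_0$, forming a basis of $(T_0+L_y)/L_y$.

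Whitney's condition (a) holds generically along $Y'\times\{0\}$ for the graph of $(\psi,\bar z)$ over $X$. By (∗), there are $\xi^i\in T$ such that

$$\xi^i-\xi^i_0,\qquad d\psi(\xi^i),\qquad d\bar z(\xi^i)\qquad\text{are small.}\tag{10}$$

Since elements of $\mathbb K_0$ are moderate, the $\xi^i$ are independent modulo $L_y$. More precisely, there is a moderate $\kappa$ such that

$$\xi=\sum_ic_i\xi^i+\zeta,\ \ \zeta\in L_y\quad\Longrightarrow\quad|c|+|\zeta|\le\kappa|\xi|.\tag{11}$$

We claim that every $\xi\in T+L_x$ has this form. Take a Nash frame $(e_i)$ of the spaces $L_{a'}$, $a'\in Y'$, and write $x=y+\sum_i\lambda_ie_i(y)$. Differentiation shows that $T$ lies in $L_y$ plus the image of the map

$$T_0\ni\xi_0\mapsto\xi_0+\sum_i\lambda_i\,\partial_{\xi_0}e_i.$$

By Lemma 5.2, applied to $Y'$, the space $L_{a'}$ is constant along integral curves of a frame of $T_{a'}Y'\cap L_{a'}$. So this map sends $T_0\cap L_y$ into $L_y$. Hence $\dim(T+L_y)\le\dim L_y+k$, which proves the claim.

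By (7), $\|\cdot\|_x$ is at most a moderate multiple of $|\cdot|$ on $L_x$. Combining (8), (10) and (11), we get

$$|\ell(\xi)|\le|d\bar z(\xi)|+|\xi|\qquad(\xi\in T+L_x).$$

Choose the extension of $\ell$ to $\mathbb K^n$ with the same bound. Then $|dv|\le|d\bar z|+2|\cdot|$ on an open neighbourhood of $X$. By Lemma 2.2(i), $v$ is there piecewise a Lipschitz s.a. function of $(a,\bar z(a))$. So $v$ is piecewise DC.

*Step 5: Case II.* For fixed $a\in X$, the unit balls of $\|\cdot\|_{a,s}$ decrease to $M_a$ as $s\downarrow0$. By (8), compactness and s.a. choice, there is a positive $s\in\mathbb K$ with

$$|dv(\xi)|<|d\bar z(\xi)|+r^\eta\|\xi\|_{x,s}\qquad(\xi\ne0).$$

Decreasing $s$ preserves this inequality and the fact that $\Delta(x,s)$ is not small. So we may take $s=r^N$ with $N\ge1$.

Apply Lemma 4.2 with a rational $\gamma<\min\{1,\eta/(4N)\}$. At $x$, the square of its lower bound exceeds $r^\eta$. The square of its upper bound is less than $r^{\eta'}$ for some rational $\eta'\in(0,1)$. We also have $|v|+|\bar z|<r^\eta$ at $x$.

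Extend $r$ continuously by $r\circ\pi$. These strict s.a. inequalities persist on a neighbourhood of $X$ in $D$. There $w=w_0^2$ satisfies $r^\eta\le w\le r^{\eta'}$, and hence

$$|v|+|\bar z|\le w,\qquad|dv|\le|d\bar z|+w\,\|\cdot\|_{a,w^{N/\eta'}}.$$

Lemma 4.1 shows that $v$ is piecewise DC there. This completes the induction. □

**Proof of Theorem 5.1, [(ii) ⟹ (i)].** By Proposition 5.3, every ultrafilter of s.a. subsets of $D$ contains a set on which $\varphi$ is piecewise DC. Finitely many such sets therefore cover $D$. Lemma 2.1(ii) gives $\varphi\in DC(D)$. □

On many domains there is a canonical choice of $\Lambda$. The set $D$ is called *stable* if $a\mapsto M_a$ is continuous in the Hausdorff metric. Polytopes and strictly convex bodies are stable; see [15].

Let $\mathcal G$ be the closure of the set of triples $(a,\xi,d\varphi(a)\xi)$, where $\xi\in M_a$ and $a$ is an interior point near which $\varphi$ is $C^1$.

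**Corollary 5.4.** *In Theorem 5.1, suppose that $D$ is stable and has interior points. Then $\varphi\in DC(D)$ if and only if $\mathcal G$ is bounded and the following holds. For every $C^1$ curve $\gamma$ in the relative interior of a face, and almost every $s$, the derivative $(\varphi\circ\gamma)'(s)$ exists and*

$$(\gamma(s),\tau\gamma'(s),\nu)\in\mathcal G\quad\Longrightarrow\quad\nu=\tau\,(\varphi\circ\gamma)'(s).$$

*In particular, if $D$ is strictly convex, then $\varphi\in DC(D)$ if and only if $\varphi$ is locally Lipschitz in the interior and $\max_{\xi\in M_a}|d\varphi(a)\xi|\to0$ as $a$ tends to the boundary through points near which $\varphi$ is $C^1$.*

**Proof.** If $\varphi=G_1-G_2$, then $\Lambda_{G_1}(a)-\Lambda_{G_2}(a)=\{d\varphi(a)\}$ for almost every $a$. Hence $\mathcal G$ is contained in the corresponding set $\mathcal T_\Lambda$, which proves necessity.

Conversely, constant curves show that $(a,0,\nu)\in\mathcal G$ implies $\nu=0$. Let $a_k\to a$. A Hausdorff limit of the graphs of $d\varphi(a_k)$ over $M_{a_k}$ is symmetric and convex, and by stability it projects onto $M_a$. It is therefore the graph of a linear form over $M_a$. Let $\Lambda(a)$ consist of these forms. Then $\mathcal T_\Lambda=\mathcal G$, and (CR) holds.

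If $D$ is strictly convex, its proper faces are points, and the chain rule in the interior follows from Lemma 2.3. □

The chain rule on a face of positive dimension is a real restriction.

**Example 5.1.** Consider the spectrahedron

$$D=\{(\alpha,\beta,\gamma,t)\mid\beta^2\le\alpha\gamma,\ 0\le\gamma\le\alpha\le1,\ |t|\le1\}.$$

For $\alpha>0$ put $\theta=\beta/\alpha$, $\delta=\gamma/\alpha-\theta^2$ and

$$\varphi=\big(\alpha-\sqrt\delta-|t-\theta|\big)_+.$$

Put $\varphi=0$ for $\alpha=0$. This function is continuous, s.a., and locally Lipschitz in the interior.

In the basis $(1,0),(-\theta,1)$, the quadratic form with entries $\alpha,\beta,\gamma$ is $\operatorname{diag}(\alpha,\alpha\delta)$. It follows that $|d\theta(\xi)|$ and $|d\sqrt\delta(\xi)|$ are at most $\sqrt\delta$ for $\xi\in M_a$. Where $\varphi>0$ we have $\alpha>\sqrt\delta$, so both are also $O(|\xi|/\delta)$. Hence

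$$|d\varphi(a)\xi|\lesssim|\xi|^{1/3}\qquad(\xi\in M_a).$$

Thus $\mathcal G$ is compact, and the chain rule holds along constant curves.

Nevertheless $\varphi\notin DC(D)$. On the segment with $(\alpha,\beta,\gamma)=\alpha(1,\theta,\theta^2)$, where $|\theta|<1$, the slope of $\varphi$ drops by $2$ at $t=\theta$. If $\varphi=G_1-G_2$, the slope of $G_2$ jumps by at least $2$ there. Letting $\alpha\downarrow0$, we find that the convex function $G_2(0,0,0,\cdot)$ has such a jump at every $\theta\in(-1,1)$. This is impossible.

## 6 Optimal values of DC programs with convex constraints

We return to $(\mathrm P_b)$, with the assumptions of Section 1. Let $A(b)$ be its feasible set, and put

$$V(c,b)=\min\{f(x)-\langle c,x\rangle\mid x\in A(b)\}.$$

This is the optimal value when $g=\langle c,\cdot\rangle$. The function $V$ is concave and uniformly Lipschitz in $c$, and it is convex and lower semicontinuous in $b$.

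**Theorem 6.1.** *Let $D$ be a compact convex semialgebraic set with $A(b)\ne\emptyset$ for all $b\in D$. The following statements are equivalent:*

*(i) $V(c,\cdot)$ is continuous on $D$ for every $c$;*

*(ii) $\operatorname{val}\in DC(D)$ for every convex semialgebraic $g:\mathbb R^m\to\mathbb R$.*

*They hold if $D$ is a polytope, or if $A(b)$ depends continuously on $b\in D$.*

**Proof.** [(ii) ⟹ (i)] Take $g$ linear.

[(i) ⟹ (ii)] The set $E=\partial g(C)$ is compact, and $g^*$ is continuous on it. Toland's duality [17] gives

$$\operatorname{val}(b)=\min_{c\in E}\{g^*(c)+V(c,b)\}.\tag{12}$$

By (i), $V$ is jointly continuous. Hence $\operatorname{val}$ is continuous on $D$, and the set $I(b)$ of minimizers in (12) has a compact graph. Define

$$\Lambda(b)=\bigcup_{c\in I(b)}\Lambda_{V(c,\cdot)}(b).$$

Formula (5) and joint continuity give (CR1).

To prove (CR2), fix a face $F$. The function $V$ is locally Lipschitz on $\mathbb R^m\times\operatorname{ri}F$, and $\operatorname{val}$ is locally Lipschitz on $\operatorname{ri}F$. We claim that on any Nash manifold $W\subset\operatorname{ri}F$, outside a s.a. subset of smaller dimension,

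$$p(\xi)=d(\operatorname{val}|_W)(\xi)\qquad(p\in\Lambda(b),\ \xi\in T_bW).\tag{13}$$

Suppose not. After shrinking $W$, there is a Nash selection $c(b)\in I(b)$ such that (13) fails at every $b\in W$, for some $\xi$ and some $p\in\Lambda_{V(c(b),\cdot)}(b)$.

Apply Lemma 2.3 to $V$ and the graph of $c(\cdot)$. At a generic point $(c,b)$ of this graph, all Clarke subgradients take the same value $\nu$ on the tangent vector $(c',\xi)$, where $c'=dc(\xi)$. The one-sided directional derivatives $V'$ exist because $V$ is Lipschitz and s.a. By Lebourg's mean value theorem,

$$V'(0,\xi)=V'(-c',0)+\nu,\qquad V'(0,-\xi)=V'(c',0)-\nu.$$

The sum of the left sides is nonnegative by convexity in $b$. The sum of the right sides is nonpositive by concavity in $c$. So $V(c,\cdot)$ has a two-sided derivative in the direction $\xi$, and this derivative is $p(\xi)$.

By (12), $g^*(c)+V(c,\cdot)$ majorizes $\operatorname{val}$, with equality at $b$. Differentiating along a curve in $W$ gives (13), a contradiction. The claim follows.

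By descending induction on dimension, $\operatorname{ri}F$ is a finite union of Nash manifolds on each of which (13) holds. A $C^1$ curve is, at almost every time, tangent to the manifold in which it lies. This proves (CR2), and Theorem 5.1 gives (ii).

Finally, a finite lower semicontinuous convex function on a polytope is continuous [8]. Continuity of $A(\cdot)$ also implies (i). □

## 7 An application: DC programs with semi-definite constraints

Let $F_1,\dots,F_m$ be symmetric matrices of the same size. For a symmetric matrix $B$, consider

$$(\mathrm{SDP}_B)\qquad\operatorname{val}(B)=\min\Big\{f(x)-g(x)\ \Big|\ x\in C,\ B+\sum_{i=1}^mx_iF_i\succeq0\Big\},$$

where $C$ is compact, convex and semialgebraic, and $f,g$ are finite, convex and semialgebraic. This is $(\mathrm P_B)$ with $S$ the positive semi-definite cone and $h(x)=-\sum_ix_iF_i$.

**Corollary 7.1.** *The optimal value of $(\mathrm{SDP}_B)$ is a difference of two continuous convex functions on every polytope of matrices $B$ for which the problem is feasible. The same holds on every compact convex semialgebraic set of such matrices on which the feasible set varies continuously.*

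**Proof.** Apply Theorem 6.1. □

**Example 7.1.** Let $D=\{B\succeq0\mid\operatorname{Tr}B\le1\}$, let $C$ be the unit ball, and consider the constraint

$$\begin{pmatrix}1&x^{\mathsf T}\\x&B\end{pmatrix}\succeq0.$$

The feasible set is $B^{1/2}C$, which is continuous in $B$. So the optimal value belongs to $DC(D)$ for all finite convex semialgebraic $f$ and $g$.

Taking $f=0$ and $g=\|\cdot\|_q$, with $q\ge1$ rational, shows that the operator norm

$$B\mapsto\|B^{1/2}\|_{2\to q}$$

is DC on the whole of $D$. It is not Lipschitz at $B=0$.

At that point the feasible set is $\{0\}$, and no nonzero linear objective has a Lagrange multiplier. Indeed, complementarity forces the upper left entry of a positive semi-definite multiplier to vanish, and hence its whole first row. Thus both Slater's condition and the condition (CC) of [7] fail at $B=0$, while Theorem 6.1 still applies.
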